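\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{alg}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cc}{\mathsf{c}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\BL}{\mathrm{BL}}
\DeclareMathOperator*{\osc}{osc}

\begin{document}

\begin{center}
{\Large\textbf{Unbiased Filtering of Diffusions Observed via Marked Point Processes: Optimal Cost in the Accuracy and the Horizon}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the cost of computing the filter, at time $t$, of a $d$-dimensional elliptic diffusion with Lipschitz coefficients that is observed through a marked point process. Alvarez, Jasra and Ruzayqat obtain a mean square error (MSE) of $\epsilon^2$ at cost $\mathcal{O}(\epsilon^{-2.5})$, with a constant that can be exponential in $t$. Under the same assumptions, and with no stability hypothesis on the filter, we construct an exactly unbiased estimator whose expected cost has leading term
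$$
t^{(4d+2)/(d+2)}\,\epsilon^{-2d/(d+2)},
$$
up to a factor polynomial in $\log t$ and in the amount of data per unit time. The remaining cost does not depend on $\epsilon$ and is polynomial in $t$ for typical data. We also prove that no randomized algorithm improves on this leading term. A recursive version has the same rate in $\epsilon$ and is still polynomial in $t$.

\noindent\textbf{Key words}: Non-Linear Filtering, Point Processes, Unbiased Methods, Complexity.

\noindent\textbf{MSC classes}: 60G35, 60G55, 65C05, 65Y20
\end{abstract}

\section{Introduction}

In many applications a diffusion is seen only through a sequence of events, whose rate and marks depend on its current position. Neither the filter nor the transition law of the diffusion is then explicit. The question addressed here is how much work is needed to compute an expectation under the filter at time $t$ with an MSE of $\epsilon^2$.

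For this model, Alvarez, Jasra and Ruzayqat \cite{ajr} show that the multilevel particle filter (MLPF) of \cite{mlpf} has cost $\mathcal{O}(\epsilon^{-2.5})$. They also give an unbiased version, based on \cite{ubpf}, whose cost is controlled with high probability but not in expectation. For observations at regular times, the cost has been reduced to $\mathcal{O}(\epsilon^{-2}\log(\epsilon)^2)$, under further conditions, by antithetic couplings \cite{anti} and by entropic transport \cite{zhao}. Blanchet, Jin and Liu \cite{bjl} simulate elliptic diffusions with $C^1_b$ coefficients exactly in finite expected time. Placed in a particle filter such as that of \cite{fearn}, their sampler gives $\mathcal{O}(\epsilon^{-2})$, which is the best rate for our problem that we know of. Faster rates are known for integration \cite{bakh} and integral equations \cite{hm}. They are also known for Brownian Feynman-Kac integrals \cite{kwas}, when a large precomputation is not counted; see \cite{pr} for related work with a variable drift.

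The filtering bounds just quoted concern a fixed $t$. A cost linear in $t$ is available under extra hypotheses, typically ones that make the filter forget its past \cite{delm,dg}. The assumptions of \cite{ajr} give no such property, and under them the particle filter and the MLPF can need exponentially many particles (Remark \ref{rem:exp}). Keeping those assumptions, this article makes the following contributions.
\begin{itemize}
\item We construct a filter with signed weights whose MSE is of order $t^3N^{-1-2/d}$ for a work of order $N$ per unit time, up to factors polylogarithmic in $t$. All operations are counted. For fixed $t$ the cost is $\mathcal{O}(\epsilon^{-2d/(d+2)})$, which is $o(\epsilon^{-2})$ in every dimension.
\item We give a recursive version, with $t^{d+3}$ in place of $t^3$.
\item We remove all bias, without changing the order of the MSE or of the expected cost.
\item We prove a lower bound of order $t^3N^{-1-2/d}$ for every randomized algorithm.
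\end{itemize}

The dependence on $t$ rests on Lemma \ref{lem:grad}: the log-likelihood of the future data has a Lipschitz constant that is polylogarithmic in $t$. This is a stochastic counterpart of the bound of Khanin, Khmelev and Sobolevskii \cite{kks} on the velocity of Lagrangian minimizers, and its proof also uses the method of Ishii and Lions \cite{il}. The algorithm draws on randomized parametrix expansions \cite{bk,ak}, control variates from a backward equation \cite{newton}, adjoint error correction \cite{pg}, look-ahead functions \cite{wl} and randomized debiasing \cite{mcl,rhee}. None of these devices is new here.

Section \ref{sec:model} describes the model and the algorithms. Section \ref{sec:math} states the results, and the appendix contains their proofs.

\section{Modeling and Algorithms}\label{sec:model}

\subsection{Notations}

We write $\|f\|$ for the supremum norm, $\|f\|_{\Lip}$ for the Lipschitz constant and $\|f\|_{\BL}$ for their sum. $\F_L$ is the set of positive $f$ with $\|\log f\|_{\Lip}\le L$; it is closed under addition. For a signed measure $\mu$, $\mu(f)=\int f\,d\mu$, $|\mu|$ is the total variation measure and $f\mu$ has density $f$ with respect to $\mu$. The density of $\mathcal{N}_d(0,\tau I)$ is $\psi_\tau$, and $\|Z\|_2=\E[Z^2]^{1/2}$.

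The positive constants $c,C,C_0,\dots$ depend only on $d$ and on the bounds for $b,\sigma,\lambda$ below, which are known to the algorithms. Unit cost is charged for an arithmetic operation, a comparison, an integer part, an elementary function, a memory access, a uniform or Gaussian draw, and an evaluation of $b,\sigma,\lambda,g$ or the test function.

\subsection{Model}

The signal solves $dX_s=b(X_s)ds+\sigma(X_s)dW_s$ in $\R^d$, from a known point that we take to be $0$. Given $X$, events occur at times $s_1<s_2<\cdots$ with intensity $\lambda(X_s)$, and the mark $y_{s_k}\in\mathsf{Y}$ has density $g(X_{s_k},\cdot)$. The assumptions are those of \cite{ajr}.
\begin{itemize}
\item[\textbf{(D1)}] $b$ and $\sigma$ are bounded and Lipschitz, and $a=\sigma\sigma^*$ is uniformly elliptic.
\item[\textbf{(D2)}] $\lambda:\R^d\to[\underline c,\overline c]\subset(0,\infty)$ is Lipschitz, and each $g(\cdot,y)$ is bounded and Lipschitz.
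\item[\textbf{(D3)}] $\inf_x g(x,y)>0$ for each $y\in\mathsf{Y}$.
\end{itemize}
The data are fixed and arbitrary. For $t\in\mathbb{N}$ and $\|\varphi\|_{\BL}\le1$ the target is
$$
\pi_t(\varphi)=\frac{\E\big[\varphi(X_t)\prod_{s_k\le t}g(X_{s_k},y_{s_k})\lambda(X_{s_k})\,e^{-\int_0^t\lambda(X_r)dr}\big]}{\E\big[\prod_{s_k\le t}g(X_{s_k},y_{s_k})\lambda(X_{s_k})\,e^{-\int_0^t\lambda(X_r)dr}\big]}.
$$
The data enter our bounds through two numbers. The first is a known $\nu\ge1$ such that
$$
\sum_{k:\,s_k\in(p-1,p]}\Big(1+\Big\|\log\frac{g(\cdot,y_{s_k})}{g(0,y_{s_k})}\Big\|_{\BL}\Big)\le\nu,\qquad p\in\{1,\dots,t\};
$$
the sums are finite by (D2-3). The second is the smallest distance $\Delta$ between distinct points of $\mathsf{S}=\{0,\dots,t\}\cup\{s_k:s_k\le t\}$. We put $\varrho=\nu+\log t$.

Suppose that the data come from the model and that (D2-3) hold uniformly in $y$. The events are then a thinning of a Poisson process of rate $\overline c$, so $\nu=\mathcal{O}(\log t)$ and $\Delta^{-1}=\mathcal{O}(t)$ in probability.

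\subsection{Discretization}

Fix an integer $N\ge N_0:=(2\nu t/\Delta)^{C_0}$ and set
$$
K=\nu t,\quad L=C_L\varrho^{12},\quad R=C_R(K+\log N),\quad h=KN^{-1/d},\quad H=N^{-2/(3d)},\quad\kappa=N^{-1/(6d+6)},
$$
with $C_L,C_R$ large. The letter $P$ stands for any quantity bounded by $C(\nu t\Delta^{-1}\log N)^C$. We choose $C_0$ last, so that each of the finitely many such quantities below is at most $N^{1/(12d)}$. Note that $H^{3/2}\le h\le PH^{3/2}$.

\emph{Space.} Compose $b,\sigma,\lambda,g,\varphi$, in each coordinate of $x$, with the $4R$-periodic triangular wave that is the identity on $[-R,R]$. All the bounds above are preserved. By the exponential martingale inequality, the signal leaves $[-R,R]^d$ before time $t$ with probability at most $2de^{-R}$. The weights of any two paths differ by a factor of at most $e^{CK}$. Hence $\pi_t(\varphi)$ changes by at most $CN^{-2}$. From now on we use this periodic model and identify periodic functions with functions on $\T=(\R/4R\mathbb{Z})^d$. On $\T$, $|x|$ is the distance to $0$ and kernels are periodized.

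\emph{Time.} Cut each gap of $\mathsf{S}$ into the fewest equal parts of length at most $L^{-2}$. This gives $0=t_0<\dots<t_n=t$ with $n\le CtL^2$ and $T_k:=t_k-t_{k-1}\in[H^2,L^{-2}]$. If $t_k$ is an event time, let $G_k$ be $\lambda\, g(\cdot,y_{t_k})$ divided by its value at $0$. Otherwise let $G_k=1$. Write
$$
\tfrac12\sum_{i,j}a^{(ij)}\partial_i\partial_j+b\cdot\nabla-\lambda=\sum_{|\alpha|\le2}\theta_\alpha\partial^\alpha=:\A^\theta
$$
and let $Q_\tau=Q^\theta_\tau$ be the associated Feynman-Kac semigroup. With $\gamma_0=\delta_0$ and $\gamma_k=G_k(\gamma_{k-1}Q_{T_k})$, we have $\pi_t(\varphi)=\gamma_n(\varphi)/\gamma_n(1)$.

\emph{A smooth model.} Let $\Theta$ be the convex set of coefficient families $\vartheta$ with $\|\vartheta_\alpha\|_{\BL}\le\Lambda$ whose diffusion matrix lies between $\Lambda^{-1}I$ and $\Lambda I$, where $\Lambda$ is a large constant. Let $\mathcal{T}_M$ be the space of trigonometric polynomials on $\T$ with frequencies $|\xi|_\infty\le M$. Interpolate $\theta$ multilinearly on a uniform grid with mesh of order $H$. Then convolve it with a Jackson kernel, which is a probability density in $\mathcal{T}_{1/H}$ with first absolute moment at most $CH$ \cite[Chapter 7]{dl}. The result $\bar\theta$ costs $PN^{2/3}$ by the fast Fourier transform (FFT). Both operations are averages, and so, using Bernstein's inequality,
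\begin{equation}\label{eq:bar}
\bar\theta\in\Theta,\qquad\|\theta-\bar\theta\|\le CH,\qquad\|\partial^\alpha\bar\theta\|\le CH^{1-|\alpha|}\quad(|\alpha|\ge1).
\end{equation}
Its generator, semigroup and kernel are denoted $\bar\A$, $\bar Q_\tau$ and $\bar q_\tau$.

\emph{Blocks and cells.} Partition $\T$ into equal cubes, called blocks, of side between $\kappa H/2$ and $\kappa H$. Cover $[H^2,2L^{-2}]$ by the intervals with end points $H^2(1+\kappa)^j$. An \emph{interpolant} is a piecewise tensor Lagrange interpolant on these sets, of degree $60(d+1)$ in each variable, at equispaced nodes that include the end points. The interpolant $\tilde\theta$ of $\bar\theta$ is continuous and, once stored, is evaluated at cost $C$. By \eqref{eq:bar}, $\|\tilde\theta-\bar\theta\|_{\BL}\le N^{-8}$, and we may assume $\tilde\theta\in\Theta$.

Let $w(x)=(1+|x|/K)^2\le P$. Cut the block with centre $x$ into equal cubes, called cells, of side between $hw(x)/2$ and $hw(x)$. There are at most $C\int(hw)^{-d}dx\le CN$ cells, each of diameter at most $PH^{3/2}\le H$. A cell $\cc$ has volume $|\cc|$ and centre $x_\cc$, and $f^h$ is the function equal to $f(x_\cc)$ on each $\cc$.

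\begin{prop}\label{prop:table}
Assume (D1-2). For $|\alpha|\le2$ there is a real kernel $\tilde q^{\,\alpha}_\tau(x,y)$, which is an interpolant in $(\tau,x,y)$, such that for $\tau\in[H^2,2L^{-2}]$
\begin{equation}\label{eq:table}
|\tilde q^{\,\alpha}_\tau(x,y)-\partial_x^\alpha\bar q_\tau(x,y)|\le N^{-8}\Psi_\tau(x-y),\qquad\Psi_\tau:=\psi_{C\tau}+|\T|^{-1}e^{-4\sqrt dLR}.
\end{equation}
Its matrix of nodal values in $(x,y)$, or the transpose, can be applied to one vector for each time node at a total cost of $PN^{5/6}$.
\end{prop}
The proof is in Appendix \ref{app:table}. The matrices are never formed.

\subsection{Filtering}

In the next two subsections $\mu\ne0$ is a finitely supported signed measure on $\T$. We are also given a function $\Gamma>0$ with $|\mu|(\Gamma)=2$, called the guide, which decides where samples are placed.

\subsubsection{Weighted Samples}

For $\vartheta\in\Theta$ with diffusion matrix $a^\vartheta$ and $x,y\in\R^d$, let $\phi^\vartheta_\tau(x,y)$ be the $\mathcal{N}_d(0,\tau a^\vartheta(y))$ density at $y-x$. Let $\Phi^\vartheta_\tau=(\A^\vartheta_x-\partial_\tau)\phi^\vartheta_\tau$. Both are explicit in $\vartheta(x)$ and $\vartheta(y)$. Algorithm \ref{alg:sample} produces a point $Z$, common to all $\vartheta$, and weights such that $\E[\Xi^\vartheta f(Z)]=\mu(Q^\vartheta_sf)$.

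\begin{alg}[Weighted sample at time $s$]\label{alg:sample}\leavevmode
\begin{enumerate}
\item Draw $Z_0\sim\Gamma|\mu|/2$ and regard it as a point of $\R^d$. Draw $J\in\mathbb{N}_0$ with $\mathbb{P}(J=j)=2^{-j-1}$, and independent uniforms $U_1,\dots,U_J$ on $[0,1]$.
\item Set $\tau_j=sU_j^4$ and $\tau_0=s-\sum_{j=1}^J\tau_j$. If $\tau_0\le0$, return $Z=Z_0$ with all weights zero.
\item Draw $Z_{j+1}\sim\mathcal{N}_d(Z_j,2\Lambda\tau_jI)$ for $j=0,\dots,J$. Return $Z=Z_{J+1}$ and
$$
\Xi^\vartheta=\frac{2^{J+2}\,\mathrm{sgn}\,\mu(\{Z_0\})}{\Gamma(Z_0)}\;
\frac{\phi^\vartheta_{\tau_0}(Z_0,Z_1)}{\psi_{2\Lambda\tau_0}(Z_1-Z_0)}\prod_{j=1}^J\frac{4s^{1/4}\tau_j^{3/4}\,\Phi^\vartheta_{\tau_j}(Z_j,Z_{j+1})}{\psi_{2\Lambda\tau_j}(Z_{j+1}-Z_j)}.
$$
\end{enumerate}
\end{alg}

\subsubsection{The Prediction Step}

Let $T\in[H^2,L^{-2}]$, let $f$ be bounded and put $v_s=\bar Q_{T-s+H^2}f^h$. By It\^o's formula, $\frac{d}{ds}Q_sv_s=Q_s(\A^\theta-\bar\A)v_s$. Since $v_0=\bar Q_Tv_T$, this gives
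\begin{equation}\label{eq:duhamel}
Q_Tf=\bar Q_Tf+(Q_T-\bar Q_T)(f-v_T)+\sum_{|\alpha|\le2}\int_0^TQ_s\big((\theta_\alpha-\bar\theta_\alpha)\partial^\alpha v_s\big)ds.
\end{equation}
We estimate these terms in such a way that everything left to Monte Carlo is of size $h$ or $H^{3/2}$. Define
$$
e_\alpha=\theta_\alpha-\tilde\theta_\alpha,\qquad\tilde p_s(y)=\int\mu(dx)\,\tilde q^{\,0}_s(x,y),\qquad\tilde v^\alpha_s(x)=\int_\T\tilde q^{\,\alpha}_{T-s+H^2}(x,y)f^h(y)dy.
$$

\begin{alg}[Approximation $\hat\mu$ of $\mu Q_T$]\label{alg:pred}
All draws are independent.
\begin{enumerate}
\item For each cell, set $r_\cc=(|\cc|\int_\cc\tilde p_T^2)^{1/2}$ and $n_\cc=1+\lfloor Nr_\cc\Gamma(x_\cc)\rfloor$. Draw $n_\cc$ uniform points $U_{\cc,i}$ in $\cc$ and let
$$
I_1(f)=\sum_\cc\Big\{f(x_\cc)\int_\cc\tilde p_T+\frac{|\cc|}{n_\cc}\sum_{i=1}^{n_\cc}\tilde p_T(U_{\cc,i})\big(f(U_{\cc,i})-f(x_\cc)\big)\Big\}.
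$$
\item Let $I_2(f)$ be the average of $N$ copies of $(\Xi^\theta-\Xi^{\tilde\theta})(f-\tilde v^0_T)(Z)$, with Algorithm \ref{alg:sample} run at time $T$.
\item Let $I_3(f)=\sum_\alpha\int_{H^2}^T\int_\T\tilde p_s\,e_\alpha^h\,\tilde v_s^\alpha\,dx\,ds$.
\item Let $I_4(f)$ be the average of $N$ copies of
$$
2\sqrt{T(T-S)}\sum_\alpha\big\{\Xi^\theta e_\alpha(Z)-\I_{\{S\ge H^2\}}\Xi^{\tilde\theta}e^h_\alpha(Z)\big\}\tilde v^\alpha_S(Z),
$$
where $S$ has density $1/(2\sqrt{T(T-s)})$ on $(0,T)$ and Algorithm \ref{alg:sample} is run at time $S$.
\item Return the atoms and weights of the measure $\hat\mu:f\mapsto I_1(f)+I_2(f)+I_3(f)+I_4(f)$.
\end{enumerate}
\end{alg}
The measure $\hat\mu$ does not depend on $f$. Lemma \ref{lem:step} shows how its weights are found at cost $CN$.

\subsubsection{The Batch and Recursive Filters}

The two versions of the filter differ only in a function $\Gamma_k'$ used at step $k$.
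\begin{itemize}
\item \emph{Batch.} A backward pass is run first, with $\Gamma'_n=G_n$ and
$$
\Gamma'_{k-1}(x)=G_{k-1}(x)\int_\T\tilde q^{\,0}_{T_k}(x,y)(\Gamma'_k)^h(y)dy.
$$
\item \emph{Recursive.} Partition $\T$ into equal cubes $\mathsf{C}_i$, with centres $z_i$ and side between $1/(2L)$ and $1/L$. For $x\in\mathsf{C}_i$ set
$$
\Gamma'_k(x)=w(x)^{-d}\Big/\sum_je^{-L|z_i-z_j|}|\mu_{k-1}|(\mathsf{C}_j).
$$
\end{itemize}

\begin{alg}[Filter]\label{alg:filter}\leavevmode
\begin{enumerate}
\item Set $\mu_0=\delta_0$.
\item For $k=1,\dots,n$, run Algorithm \ref{alg:pred} with $\mu=\mu_{k-1}$, $T=T_k$ and
$$
\Gamma(x)=\frac{e^{|x|}}{|\mu|(e^{|\cdot|})}+\frac{\Gamma'_k(x)}{|\mu|(\Gamma'_k)}.
$$
Set $\mu_k=G_k\hat\mu_{k-1}$. If $\mu_{k-1}=0$, take $\hat\mu_{k-1}=0$.
\item Return $\pi_t^N(\varphi)$, the projection of $\mu_n(\varphi)/\mu_n(1)$ onto $[-1,1]$, or $0$ if $\mu_n(1)=0$.
\end{enumerate}
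\end{alg}
Apart from the values of $t$ and $\nu$, the recursive version uses at step $k$ only the data up to time $t_k$.

\subsubsection{The Unbiased Filter}

Draw $l\in\mathbb{N}$ with probability $p_l\propto2^{-l(1+1/d)}$. Using three independent runs of Algorithm \ref{alg:filter}, set
\begin{equation}\label{eq:ub}
\widehat\pi^N_t(\varphi)=\pi^N_t(\varphi)+\frac{\pi_t^{2^lN}(\varphi)-\pi_t^{2^{l-1}N}(\varphi)}{p_l}.
\end{equation}
The runs need not be coupled, because their MSE falls faster than their cost grows.

\section{Mathematical Analysis}\label{sec:math}

In this section $\pi_t$ is the filter of the original model on $\R^d$, and expectations are over the randomness of the algorithm.

\begin{prop}\label{prop:main}
Assume (D1-3). There are constants $C_0,C$ such that for every $t\in\mathbb{N}$, all data, every $\varphi$ with $\|\varphi\|_{\BL}\le1$ and every $N\ge(2\nu t/\Delta)^{C_0}$, Algorithm \ref{alg:filter} has expected cost at most $C\varrho^CtN$ and
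$$
\E\big[(\pi^N_t(\varphi)-\pi_t(\varphi))^2\big]\le\frac{C\varrho^C}{N^{1+2/d}}\times
\begin{cases}t^3&\text{(batch)},\\ t^{d+3}&\text{(recursive)}.\end{cases}
$$
\end{prop}

\begin{prop}\label{prop:ub}
In the setting of Proposition \ref{prop:main}, $\E[\widehat\pi^N_t(\varphi)]=\pi_t(\varphi)$, and $\widehat\pi^N_t(\varphi)$ satisfies the same bounds on the MSE and the expected cost.
\end{prop}

The next result shows that neither the power of $N$ nor the factor $t^3$ can be improved.

\begin{prop}\label{prop:lower}
There are $c,C$, depending only on $d$, with the following property. Let $t\ge C$ and $N\ge Ct^{2d}$. Take $b=0$, $\sigma=I$, $\lambda=1$, $\varphi(x)=\frac12\tanh x^{(1)}$, $s_k=k$ and $y_{s_k}=k/t$. There is a finite family of densities $g$, satisfying (D2-3) with $\nu\le C$, on which every randomized algorithm that makes at most $tN$ adaptive evaluations of $g$ in expectation has worst-case MSE at least $ct^3N^{-1-2/d}$.
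\end{prop}

Take for $N$ the least integer above both $N_0$ and $(C\varrho^Ct^3\epsilon^{-2})^{d/(d+2)}$. The batch estimator \eqref{eq:ub} is then unbiased, has MSE at most $\epsilon^2$ and has expected cost at most
$$
C\varrho^C\,t^{(4d+2)/(d+2)}\,\epsilon^{-2d/(d+2)}+(2\nu t/\Delta)^{C}.
$$
By Proposition \ref{prop:lower}, a cost of $c\,t^{(4d+2)/(d+2)}\epsilon^{-2d/(d+2)}$ is necessary in the worst case when $t\ge C$ and $\epsilon\le t^{-C}$. For bounded $\nu$ and $\Delta^{-1}$, the complexity in this range is therefore determined up to a power of $\log t$, with no loss in $\epsilon$. For $d=1$ it is $t^2\epsilon^{-2/3}$.

\begin{rem}\label{rem:exp}
The particle filter and the MLPF of \cite{ajr} are not polynomial in $t$. Take $d=1$, $X=W$, $\lambda=1$ and $s_k=k$. With $\varsigma(x)=\min\{\max\{x,0\},1\}$, let each observed mark have likelihood proportional to $e^{9\varsigma(x-t)}$, and let $\varphi(x)=\varsigma(x-t/2)$.

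Adding the drift $2$ has relative entropy $2t$, so Jensen's inequality gives $\E[\prod_ke^{9\varsigma(X_k-t)}]\ge e^t$ for large $t$. Thus some $X_k$ exceeds $t$ with posterior probability $1-o(1)$. After the first such time the weight is increasing in the increments of $X$, so Harris' inequality gives $\pi_t(\varphi)\ge1/2-o(1)$.

On the other hand, the particle weights are equal until some particle exceeds $t$. With $N$ particles in all, a union bound shows that none exceeds $t/2$ at an integer time, except with probability $Nte^{-t/8}$. Both estimators then return $0$.
\end{rem}

\begin{rem}
These are complexity results in exact real arithmetic. The constants and the threshold $N_0$ are large, and no claim is made about practical performance. We do not show that $t^{d+3}$ is optimal among recursive methods.
\end{rem}

\appendix

\section{Mathematical Proofs}

\subsection{Notations and Standard Estimates}

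We use the following classical facts; see \cite[Chapters 1 and 9]{fried} and \cite[Chapter IV, Sections 11--14]{lsu}. For $\vartheta\in\Theta$ and $f$ bounded and continuous, $Q^\vartheta_\tau f$ is a classical solution of $\partial_\tau u=\A^\vartheta u$ for $\tau>0$. Its kernel on $\R^d$ satisfies, for $\tau\le1$ and $|\alpha|\le2$,
\begin{equation}\label{eq:levi}
q^\vartheta=\sum_{j\ge0}\phi^\vartheta*(\Phi^\vartheta)^{*j},\qquad|\partial_x^\alpha q^\vartheta_\tau(x,y)|\le C\tau^{-|\alpha|/2}\psi_{C\tau}(x-y),
\end{equation}
where $(k*k')_\tau(x,y)=\int_0^\tau\int k_r(x,z)k'_{\tau-r}(z,y)dzdr$. If $\vartheta$ has bounded derivatives of all orders, the bound extends to derivatives of any order in $(x,y)$, with $C$ depending also on the order and on those bounds.

\begin{lem}\label{lem:gauss}
For fixed $j,\alpha,\alpha'$ and $H^2\le\tau\le1$,
$$
|\partial_\tau^j\partial_x^\alpha\partial_y^{\alpha'}\bar q_\tau(x,y)|\le C\tau^{-j}H^{-|\alpha|-|\alpha'|}\psi_{C\tau}(x-y).
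$$
Moreover $\|\partial^\alpha\bar Q_\tau1\|\le C$ for $|\alpha|\le2$ and $\tau\le1$.
\end{lem}
\begin{proof}
Rescale space by $H$ and time by $H^2$. The coefficients become $H^{2-|\alpha|}\bar\theta_\alpha(H\cdot)$, whose derivatives are bounded uniformly in $N$ by \eqref{eq:bar}. This gives the spatial bounds at time $H^2/4$. Now write $\bar Q_\tau=\bar Q_{H^2/4}\bar Q_r\bar Q_{H^2/4}$ with $r\ge\tau/2$, and put the spatial derivatives on the outer factors. For $j\ge1$ the kernel of $\partial_r^j\bar Q_r=(\bar\A\bar Q_{r/j})^j$ is bounded by $Cr^{-j}\psi_{Cr}$, by \eqref{eq:levi}. This proves the first claim.

For the second, $\bar Q_\tau1=1+\int_0^\tau\bar Q_r\bar\theta_0\,dr$. Writing $\bar\theta_0(y)=\bar\theta_0(x)+\mathcal{O}(|x-y|)$ and using \eqref{eq:levi} gives $|\partial^\alpha\bar Q_r\bar\theta_0|\le Cr^{-1/2}+C|\partial^\alpha\bar Q_r1|$. Gronwall's inequality concludes.
\end{proof}

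\subsection{Regularity of the Likelihood of the Future Data}

\begin{lem}\label{lem:grad}
Assume (D1-3). Let $\varphi$ be periodic with $1\le\varphi\le3$ and $\|\varphi\|_{\Lip}\le1$, and set
$$
\beta_s(x)=\E\Big[\varphi(X_t)\prod_{t_k>s}G_k(X_{t_k})\,e^{-\int_s^t\lambda(X_r)dr}\,\Big|\,X_s=x\Big].
$$
Then $\|\log\beta_s\|_{\Lip}\le C\varrho^{12}$ for all $s\in[0,t]$, with $C$ independent of $C_L$.
\end{lem}
\begin{proof}
We work on $\R^d$ with $u_s=\log\beta_s$. Over any unit time interval $\sum_k\|\log G_k\|_{\BL}\le C\nu$, so $|u_s|\le C\nu(1+t-s)\le CK$. Between events,
\begin{equation}\label{eq:hj}
\partial_su+\tfrac12\mathrm{tr}(a\nabla^2u)+\tfrac12\nabla u^*a\nabla u+b\cdot\nabla u-\lambda=0.
\end{equation}

\emph{Step 1: if $A\ge\nu$ and $|u_s(x)-u_s(y)|\le A$ for all $s$ and all $|x-y|\le1$, then $\|u_s\|_{\Lip}\le CA^2$.}
Let $L_0=C_1A^2$ with $C_1$ large, and $r_0=2A/L_0$. For $r\in[0,r_0]$ put
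$$
\omega_s(r)=L_0r\Big(1-\frac r{4r_0}\Big)+\zeta_sr,\qquad\zeta_s=e^{s-t}+\sum_{t_k>s}e^{s-t_k}\|\log G_k\|_{\Lip}\le C\nu\le L_0.
$$
It suffices to show that $\Omega(s,x,y)=u_s(x)-u_s(y)-\omega_s(r)\le0$ whenever $r=|x-y|\le r_0$. This holds at $s=t$, at $r=0$ and at $r=r_0$. The jumps of $\zeta$ preserve it when an event is crossed backwards in time.

Suppose that it holds at the right end of an interval between events, but not throughout. By periodicity, $\Omega$ attains a positive maximum on that interval, at a point with $0<r<r_0$ and $\partial_s\Omega\le0$. Let $e=(x-y)/r$. At this point $\nabla u_s(x)=\nabla u_s(y)=\omega_s'(r)e$ with $0\le\omega_s'(r)\le2L_0$. The Hessian of $\Omega$ in $(x,y)$ is non-positive, so for all vectors $z,z'$
$$
z^*\nabla^2u_s(x)z-z'^*\nabla^2u_s(y)z'\le(z-z')^*\Big\{-\frac{L_0}{2r_0}ee^*+\frac{\omega_s'(r)}r(I-ee^*)\Big\}(z-z').
$$
Write $a=c_1I+\Sigma^2$, where $2c_1$ is the ellipticity constant and $\Sigma$ is symmetric, positive definite and Lipschitz. For the part $c_1I$, take $(z,z')=(e,-e)$, and $z=z'$ in an orthonormal basis of $e^\perp$. For the part $\Sigma^2$, take corresponding columns of $\Sigma(x)$ and $\Sigma(y)$. Summing,
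$$
\mathrm{tr}(a\nabla^2u_s)(x)-\mathrm{tr}(a\nabla^2u_s)(y)\le-2c_1L_0/r_0+CL_0r_0.
$$
Since $\partial_s\zeta_s=\zeta_s$ and $a,b,\lambda$ are Lipschitz, \eqref{eq:hj} gives $\partial_s\Omega\ge c_1L_0/r_0-Cr_0L_0^2$. This is positive, because $r_0^2L_0=4/C_1$ is small. The contradiction proves Step 1. In particular,
\begin{equation}\label{eq:crude}
\|u_s\|_{\Lip}\le CK^2.
\end{equation}

\emph{Step 2: an approximate Hopf-Lax formula.}
Let $\dd$ be the geodesic distance of the Riemannian metric $a^{-1}$; it is comparable to the Euclidean distance. Say that $\mathsf{H}(V,A)$ holds if
$$
u_s(x)-u_s(y)\le V\dd(x,y)+A\qquad\text{for all }s,x,y.
$$
Assume this, with $V\ge\varrho$ an integer. Let $S\ge1$ satisfy $A\le SV^2$, let $s\le t-S$ and define
$$
U(x)=\max_z\{u_{s+S}(z)-\dd(x,z)^2/(2S)\},\qquad V'=V+\sqrt{2A/S}\le3V.
$$
We claim that $U$ is $V'$-Lipschitz for $\dd$ and that
\begin{equation}\label{eq:hl}
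\|u_s-U\|\le C_2SV^{3/2}.
\end{equation}
Fix $x$, let $z$ be a maximizer and put $D=\dd(x,z)$. If $D>VS$, compare $z$ with the point at distance $VS$ from $x$ on a geodesic to $z$. Then $\mathsf{H}(V,A)$ gives $(D-VS)^2\le2SA$. So $D\le V'S$ in all cases. Hence $U(x)-U(y)\le V'\dd(x,y)+\dd(x,y)^2/(2S)$, and subdividing a geodesic from $x$ to $y$ removes the quadratic term.

Let $\E_x$ refer to the signal started at $x$. Since $|u_s(x)-\log\E_x[e^{u_{s+S}(X_S)}]|\le C\nu S$, it is enough for \eqref{eq:hl} to bound this logarithm on both sides.

For the upper bound, let $v\ge1$ and let $\dd_v$ be $\dd(x,\cdot)$ mollified at scale $v^{-1/2}$. We have $\nabla\dd^*a\nabla\dd\le1$ almost everywhere, and $a$ is Lipschitz. Therefore
$$
|\dd_v-\dd(x,\cdot)|\le Cv^{-1/2},\qquad|\nabla^2\dd_v|\le Cv^{1/2},\qquad\nabla\dd_v^*a\nabla\dd_v\le1+Cv^{-1/2}.
$$
With $D'=\dd(x,X_S)$, It\^o's formula for $e^{v\dd_v}$ gives $\E_x[e^{vD'-v^2S/2}]\le e^{CSv^{3/2}}$. By the definition of $U$, the inequality $u_{s+S}(x)\le U(x)$ and $\mathsf{H}(V,A)$,
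$$
u_{s+S}(X_S)-U(x)\le\min\Big\{\frac{D'^2}{2S},\,VD'+SV^2\Big\}\le S+\max_{v\in\{0,1,\dots,4V\}}\Big(vD'-\frac{v^2S}2\Big).
$$
For the last inequality, take $v=\lfloor D'/S\rfloor$ if $D'\le4VS$, and $v=2V$ otherwise. Exponentiating and summing over $v$ gives the upper bound.

For the lower bound, let $(z_r)_{r\le S}$ be a geodesic from $x$ to $z$ with constant speed $D/S\le3V$, and let $k(r)=V+(S-r+K^{-4})^{-1}$. Note that $k'\le k^2$ and $\int_0^Sk\le CSV$. Let $\E'$ refer to the diffusion with drift $\dot z_r-k(r)(X_r-z_r)$ in place of $b$. The function $m(r)=\E'|X_r-z_r|^2$ satisfies $m(0)=0$ and $m'\le-2km+C$. As $C/k$ is a supersolution, $m\le C/k$. By Girsanov's theorem, the relative entropy of the new law is
\begin{align*}
\frac12\E'\int_0^S\big|a(X_r)^{-1/2}\{\dot z_r-k(r)(X_r-z_r)-b(X_r)\}\big|^2dr&\le\frac{D^2}{2S}+C\int_0^S(V^2k^{-1/2}+Vk^{1/2}+k)dr\\
&\le\frac{D^2}{2S}+CSV^{3/2}.
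\end{align*}
Also $\E'[u_{s+S}(X_S)]\ge u_{s+S}(z)-C$, by \eqref{eq:crude} and $m(S)\le CK^{-4}$. By Jensen's inequality, $\log\E_x[e^{u_{s+S}(X_S)}]$ is at least this expectation minus the entropy. This proves \eqref{eq:hl}.

\emph{Step 3: iteration.}
Start from $\mathsf{H}(V,CK)$ with $V=\lceil\varrho+16C_2^2\rceil$. Suppose that $\mathsf{H}(V,A)$ holds and that $S:=A/(4C_2V^{3/2})\ge1$. Then $A\le SV^2$, and for $s\le t-S$ Step 2 gives $u_s(x)-u_s(y)\le V'\dd(x,y)+A/2$. For $s>t-S$ the oscillation of $u_s$ is at most $C\nu S\le A/2$, provided $C_2$ was taken large. Thus
$$
\mathsf{H}(V,A)\ \Longrightarrow\ \mathsf{H}\big(\lceil V+\sqrt{8C_2}\,V^{3/4}\rceil,\,A/2\big).
$$
Each application halves $A$ and adds at most $C$ to $V^{1/4}$. After at most $\log_2(CK)\le C\varrho$ applications we have $S<1$. At that point $V\le C\varrho^4$ and $A\le C\varrho^6$. Step 1, with $C\varrho^6$ in place of $A$, completes the proof.
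\end{proof}

\subsection{Proof of Proposition \ref{prop:table}}\label{app:table}

We combine a Fourier-Galerkin method, analyzed with exponential weights as in \cite{ft}, with a contour quadrature as in \cite{sst}. Here the norms of functions and operators are those of $\mathbb{L}_2(\T)$, and $\|f\|_{H^1}^2=\|f\|^2+\|\nabla f\|^2$. Let $\ell=C_3LR\le P$, $M=\ell/H$ and $\tau\in[H^2,1]$. Let $\Pi$ be the orthogonal projection on $\mathcal{T}_M$ and $A=\Pi\bar\A\Pi$.

\emph{Step 1: smoothing.} Let $y$ lie on a coordinate axis with $|y|\le H$, and let $E_y$ be the Fourier multiplier $e^{-\xi\cdot y}$. The operator $\bar\A_y=E_y\bar\A E_{-y}$ has coefficients $\bar\theta(\cdot+iy)$. By \eqref{eq:bar} and their Taylor series, these have gradients bounded by $C$ and lie within $CH$ of $\bar\theta$. One integration by parts gives
\begin{equation}\label{eq:garding}
\mathrm{Re}\langle\bar\A_yf,f\rangle\le-c\|\nabla f\|^2+C\|f\|^2,\qquad|\langle\bar\A_yf,f'\rangle|\le C\|f\|_{H^1}\|f'\|_{H^1}.
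\end{equation}
In particular $\|e^{rA}\Pi\|\le C$ for $r\le1$. For $r\le H^2/2$, the function $f_r=E_{2ry/H^2}e^{rA}\Pi f$ satisfies
$$
\tfrac12\partial_r\|f_r\|^2\le-c\|\nabla f_r\|^2+C\|f_r\|^2+2H^{-1}\|\nabla f_r\|\|f_r\|\le CH^{-2}\|f_r\|^2.
$$
The same argument applies to $A^*$, since $E_y\bar\A^*E_{-y}=(\bar\A_{-y})^*$. Let $\mathcal{E}$ be the multiplier $e^{H|\xi|_\infty}$. Summing over the $2d$ choices of $y$ with $|y|=H$, we obtain
\begin{equation}\label{eq:smooth}
\|\mathcal{E}e^{rA}\Pi\|+\|e^{rA}\Pi\mathcal{E}\|\le C,\qquad H^2/2\le r\le1,
\end{equation}
with $C$ independent of the cut-off.

\emph{Step 2: Galerkin error.} Let $\Pi',A'$ correspond to a larger cut-off. Then
$$
\mathcal{D}:=e^{\tau A'}\Pi'-e^{\tau A}\Pi=e^{\tau A'}(\Pi'-\Pi)+\int_0^\tau e^{(\tau-r)A'}(\Pi'-\Pi)\bar\A e^{rA}\Pi\,dr.
$$
For the first term, and for $r\le\tau/2$, \eqref{eq:smooth} gives $\|e^{(\tau-r)A'}(\Pi'-\Pi)\|\le Ce^{-\ell}$. For $r\ge\tau/2$, note that $(\Pi'-\Pi)\bar\A$ vanishes on $\mathcal{T}_{M-1/H}$, and that the part of $e^{rA}\Pi$ orthogonal to this space has norm at most $Ce^{-\ell}$. As $\|\bar\A\Pi\|\le CM^2$, we get $\|\mathcal{D}\|\le CM^2e^{-\ell}$.

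Taking a geometric mean with the two bounds in \eqref{eq:smooth}, the entries of $\mathcal{D}$ in the Fourier basis are at most $C(M^2e^{-\ell})^{1/3}e^{-H(|\xi|_\infty+|\xi'|_\infty)/3}$. For a trigonometric polynomial $f$, the function $\Pi'\bar Q_rf$ solves the Galerkin equation up to a residual that vanishes as the cut-off grows, because $\bar Q_rf$ is smooth. Hence $e^{\tau A'}\Pi'f\to\bar Q_\tau f$. Passing to the limit and summing over $\xi,\xi'$, the kernel of $\bar Q_\tau-e^{\tau A}\Pi$ and its first two $x$-derivatives are uniformly at most $N^Ce^{-\ell/3}$.

\emph{Step 3: applying $e^{\tau A}$.} By \eqref{eq:garding}, $\mathcal{B}=C_4-A$ satisfies $\mathrm{Re}\langle\mathcal{B}f,f\rangle\ge c\|f\|_{H^1}^2$ on $\mathcal{T}_M$. Its numerical range lies in $\{|\arg z|\le\pi/2-4\eta\}$ for a constant $\eta>0$. Let $\pi/2-3\eta\le|\arg z|\le\pi/2-\eta$. Then $-z$ and the numerical range lie in a common sector of angle $\pi-\eta$. So, after multiplication by a complex number of modulus one, $\mathcal{B}-z$ is bounded and coercive, uniformly in $z$, for the norm $(\|\nabla f\|^2+(1+|z|)\|f\|^2)^{1/2}$.

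This has two consequences. First, $\|z(\mathcal{B}-z)^{-1}\|\le C\min\{1,|z|\}$. Second, Richardson's iteration for the rotated equation, with a small constant step and preconditioned by the multiplier $(1+|z|+|\xi|^2)^{-1}$, contracts by a factor $1-c$ in that norm. Hence $\ell$ iterations from zero define a linear map within $Ce^{-c\ell}$ of $z(\mathcal{B}-z)^{-1}$. Each iteration costs $PH^{-d}$ by the FFT.

By Cauchy's formula,
$$
e^{\tau A}=\frac{e^{C_4\tau}}{2\pi i}\sum_\pm\pm\int_\R e^{-\tau z}z(\mathcal{B}-z)^{-1}\Big|_{z=\exp\{u\pm i(\pi/2-2\eta)\}}du.
$$
The integrands are analytic in $|\mathrm{Im}\,u|\le\eta$, with norm at most $C\min\{1,|z|\}e^{-c\tau|z|}$. For a function that is analytic and decays uniformly in this strip, the trapezoidal rule with step $1/\ell$ has error at most $2/(e^{2\pi\eta\ell}-1)$ times the largest $\mathbb{L}_1$ norm on a horizontal line \cite[Theorem 5.1]{tw}. Dropping the nodes with $|u|>\ell$ adds an error of at most $CH^{-2}e^{-\ell}$. We use the iteration above at the $\mathcal{O}(\ell^2)$ remaining nodes. The resulting linear map on $\mathcal{T}_M$ is applied at cost $PH^{-d}$ and is within $N^Ce^{-c\ell}$ of $e^{\tau A}$.

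\emph{Step 4: interpolation.} Let $k_\tau$ be the real part of the kernel of this map composed with $\Pi$. An operator of norm one on $\mathcal{T}_M$ has a kernel bounded, with two derivatives, by $CM^{d+2}$. So $|\partial_x^\alpha(k_\tau-\bar q_\tau)|\le N^Ce^{-c\ell}$ for $|\alpha|\le2$.

Define $\tilde q^{\,\alpha}$ as the interpolant of $\partial^\alpha_xk$. Interpolation is bounded in the supremum norm. For $C_3$ large, the last error is therefore covered by the constant part of $N^{-8}\Psi_\tau$. By Lemma \ref{lem:gauss}, the interpolation error of $\partial_x^\alpha\bar q$ is at most $CH^{-2}\kappa^{60(d+1)}\psi_{C\tau}\le N^{-8}\psi_{C\tau}$. This proves \eqref{eq:table}.

The spatial nodes form a uniform grid of at most $P(\kappa H)^{-d}$ points. A nodal matrix is applied by one FFT, the map of Step 3 and another FFT. The transpose is applied by transposing these stages. There are at most $P/\kappa$ time nodes, and $\kappa^{-d-1}H^{-d}=N^{5/6}$. \qed

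\subsection{Technical Results for the Prediction Step}

\begin{lem}\label{lem:sample}
Let $s\le L^{-2}$ and $F\in\F_L$. For $\vartheta\in\Theta$ and bounded $f$, Algorithm \ref{alg:sample} satisfies $\E[\Xi^\vartheta f(Z)]=\mu(Q_s^\vartheta f)$. There is a random variable $D$, with $\E[D]\le C|\mu|(F)$ and $\E[D^2]\le C|\mu|(F^2/\Gamma)$, such that for all $\vartheta,\vartheta'\in\Theta$
$$
|\Xi^\vartheta|F(Z)\le D,\qquad|\Xi^\vartheta-\Xi^{\vartheta'}|F(Z)\le D\|\vartheta-\vartheta'\|^{1/2}.
$$
\end{lem}
\begin{proof}
Each $\tau_j$, $j\ge1$, has density $\frac14s^{-1/4}\tau^{-3/4}$ on $(0,s)$. So $\{J=j\}$ contributes the $j$th term of the series in \eqref{eq:levi}; absolute convergence follows from the bounds below.

Let $\delta=\|\vartheta-\vartheta'\|$. The second-order part of $\Phi^\vartheta_\tau(x,y)$ carries the factor $a^\vartheta(x)-a^\vartheta(y)=\mathcal{O}(|x-y|)$. Hence $\phi^\vartheta_\tau\le C\psi_{2\Lambda\tau}$ and $|\Phi^\vartheta_\tau|\le C\tau^{-1/2}\psi_{2\Lambda\tau}$. Differentiating along the segment from $\vartheta$ to $\vartheta'$ gives
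$$
|\phi^\vartheta_\tau-\phi^{\vartheta'}_\tau|\le C\delta\psi_{2\Lambda\tau},\qquad|\Phi^\vartheta_\tau-\Phi^{\vartheta'}_\tau|\le C\min\{\tau^{-1/2},\delta\tau^{-1}\}\psi_{2\Lambda\tau}\le C\delta^{1/2}\tau^{-3/4}\psi_{2\Lambda\tau}.
$$
Each of the $J+1$ kernel ratios in $\Xi^\vartheta$ is thus bounded by $C$ and changes by at most $C\delta^{1/2}$. We may therefore take
$$
D=\frac{F(Z_0)}{\Gamma(Z_0)}\,C^{J+1}\,\I_{\{\tau_0>0\}}\,e^{L|Z-Z_0|}.
$$
Given $Z_0$, $J$ and the times, with $\tau_0>0$, we have $Z-Z_0\sim\mathcal{N}_d(0,2\Lambda sI)$. So the last factor has second moment at most $C$. Finally, $\mathbb{P}(\sum_{i\le j}U_i^4<1)\le e^r\E[e^{-rU_1^4}]^j$ for every $r>0$. This probability decays faster than any geometric sequence, so $C^{J+1}\I_{\{\tau_0>0\}}$ has a bounded second moment.
\end{proof}

Let $F\in\F_L$, $|f|\le F$ and $s\le L^{-2}$. Lemma \ref{lem:sample} with $\mu=\delta_x$, and Jensen's inequality, give respectively
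\begin{equation}\label{eq:stab}
|(Q^\vartheta_s-Q^{\vartheta'}_s)f|\le C\|\vartheta-\vartheta'\|^{1/2}F,\qquad F\le CQ_sF.
\end{equation}

\begin{lem}\label{lem:step}
Let $F\in\F_L$ be periodic and $1\le B\le P$. Suppose that $\Gamma$ is evaluated at cost $C$ and that
\begin{equation}\label{eq:guide}
\Gamma(x)\le Ce^{2L|x-y|}\Gamma(y),\qquad F\le B|\mu|(F)\,\Gamma.
\end{equation}
Then Algorithm \ref{alg:pred} has the following properties.
\begin{enumerate}
\item $\hat\mu$ has at most $CN$ atoms. If $\mu$ has $N'$ atoms, the expected cost is at most $C(N+N')$.
\item $\||\hat\mu|(F)\|_2\le(1+PH^{1/2})\,|\mu|(Q_TF)$.
\item If $f\in\F_L$ is periodic and $wf\le CF$, then
$$
|\E[\hat\mu(f)]-\mu(Q_Tf)|\le CN^{-2}|\mu|(F),\qquad\mathrm{Var}[\hat\mu(f)]\le CBL^2h^2N^{-1}|\mu|(F)^2.
$$
\end{enumerate}
\end{lem}
\begin{proof}
We begin with bounds used in all three parts. For $\tau\le2L^{-2}$ we have $\int_\T\Psi_\tau(x)e^{2L|x|}dx\le C$. For $\tau\ge H^2$, moving the argument of $\Psi_\tau$ within a cell changes only the constants. Recall that cells have diameter at most $PH^{3/2}$. So Lemma \ref{lem:gauss} and \eqref{eq:table} give, for $F'\in\{F,\Gamma\}$ and $s\in[H^2,T]$,
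\begin{equation}\label{eq:cells}
\sum_\cc|\cc|\sup_\cc|\tilde p_s|\sup_\cc F'\le C|\mu|(F'),\qquad\sum_\cc|\cc|\osc_\cc\tilde p_T\,\sup_\cc F\le PH^{1/2}|\mu|(F).
\end{equation}
If $|f|\le F$, then \eqref{eq:table} and \eqref{eq:levi} give
\begin{equation}\label{eq:rough}
|\tilde v_s^\alpha-\partial^\alpha v_s|\le CN^{-8}F,\qquad|\tilde v^\alpha_s|\le C(T-s+H^2)^{-|\alpha|/2}F.
\end{equation}
By \eqref{eq:guide}, the variable $D$ of Lemma \ref{lem:sample} has $\E[D^2]\le CB|\mu|(F)^2$, also conditionally on $S$. Next, $|e_\alpha|\le CH$ and $|e_\alpha-e^h_\alpha|\le Chw$. The term in braces in $I_4$ is therefore at most
\begin{equation}\label{eq:brace}
C\big(|\Xi^\theta|\,hw(Z)+|\Xi^\theta-\Xi^{\tilde\theta}|\,H+|\Xi^{\tilde\theta}|\,H\,\I_{\{S<H^2\}}\big)
\end{equation}
in absolute value. Finally, $T\,\mathbb{P}(S<H^2)\le H^2$.

\emph{Part 1.} Since $r_\cc\le|\cc|\sup_\cc|\tilde p_T|$, \eqref{eq:cells} with $F'=\Gamma$ gives $\sum_\cc n_\cc\le CN$. The atoms are the cell centres, the $U_{\cc,i}$ and the $N$ points in $I_2$.

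To compute $\tilde p$, integrate the Lagrange basis against $\mu$, at cost $CN'$, and apply Proposition \ref{prop:table}. After a set-up of cost $CN'$ for the alias method \cite{vose}, each run of Algorithm \ref{alg:sample} has expected cost $C$.

Given the samples, $\hat\mu(f)$ is obtained from the values of $f$ at the atoms as follows. Integrate the Lagrange basis against $f^h$, at cost $CN$, and apply Proposition \ref{prop:table} to get $\tilde v^\alpha$. Then $I_1$, $I_2$ and $I_4$ cost $CN$. For $I_3$, integrate the piecewise polynomial $\tilde p_s\tilde v^\alpha_s$ in $s$ on each block, at total cost $PN^{5/6}$, and integrate the resulting polynomial over each cell.

This is a linear circuit of size $CN$ whose coefficients do not depend on $f$. Its transpose, obtained by reversing the edges, has size of the same order \cite[Theorem 13.20]{bcs}. Applied to the scalar $1$, the transpose returns all the weights of $\hat\mu$.

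\emph{Part 2.} We bound each $I_j(f)$ pathwise, uniformly over $|f|\le F$. In $I_1$, the weight of $x_\cc$ is at most $|\cc|\osc_\cc\tilde p_T$ in absolute value. The absolute weights of the $U_{\cc,i}$ sum to at most $\int_\cc|\tilde p_T|+|\cc|\osc_\cc\tilde p_T$. Also $\sup_\cc F\le(1+PH^{3/2})\inf_\cc F$. So, by \eqref{eq:cells}, \eqref{eq:table} and \eqref{eq:stab},
$$
|I_1(f)|\le\int|\tilde p_T|F+PH^{1/2}|\mu|(F)\le|\mu|(Q_TF)+PH^{1/2}|\mu|(F).
$$
By \eqref{eq:rough}, each summand of $I_2$ is at most $CH^{1/2}D$, and $|I_3(f)|\le CH\log(1/H)|\mu|(F)$. Since $\sqrt{T-S}/(T-S+H^2)\le H^{-1}$, \eqref{eq:brace} bounds each summand of $I_4$ by $D(PH^{1/2}+C\sqrt T\,\I_{\{S<H^2\}})$.

These last three bounds have $\mathbb{L}_2$ norm at most $PH^{1/2}|\mu|(F)$. Take the supremum over $f$, and use Minkowski's inequality and $F\le CQ_TF$.

\emph{Part 3.} By Lemma \ref{lem:sample},
\begin{align*}
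\E[\hat\mu(f)]={}&\int\tilde p_Tf+\mu\big((Q_T-Q^{\tilde\theta}_T)(f-\tilde v^0_T)\big)+\sum_\alpha\int_0^T\mu\big(Q_s(e_\alpha\tilde v^\alpha_s)\big)ds\\
&+\sum_\alpha\int_{H^2}^T\Big\{\int\tilde p_se^h_\alpha\tilde v^\alpha_s-\mu\big(Q^{\tilde\theta}_s(e^h_\alpha\tilde v^\alpha_s)\big)\Big\}ds.
\end{align*}
Replace $\tilde p_s$, $Q^{\tilde\theta}$, $\tilde v_s^\alpha$ and $e_\alpha$ by $\mu\bar Q_s$, $\bar Q$, $\partial^\alpha v_s$ and $\theta_\alpha-\bar\theta_\alpha$. By \eqref{eq:table}, \eqref{eq:stab} and \eqref{eq:rough}, the total change is at most $CN^{-4}H^{-2}|\mu|(F)\le CN^{-2}|\mu|(F)$. After the replacement the second line vanishes, and the first equals $\mu(Q_Tf)$ by \eqref{eq:duhamel}.

For the variance, write
$$
\partial^\alpha\bar Q_\tau f^h(x)=\int\partial^\alpha_x\bar q_\tau(x,y)\{f^h(y)-f(x)\}dy+f(x)\,\partial^\alpha\bar Q_\tau1(x).
$$
We have $|f^h(y)-f(x)|\le CL(|x-y|+H)e^{L|x-y|}f(x)$. For $H^2\le\tau\le2L^{-2}$, \eqref{eq:levi} then bounds the integral by $CL\tau^{(1-|\alpha|)/2}f(x)$. Use Lemma \ref{lem:gauss}, the bound $|\bar Q_\tau1-1|\le C\tau$ and \eqref{eq:rough} with $F=f$. This yields
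$$
|\tilde v^\alpha_s|\le CL(T-s)^{-1/2}f,\qquad|f-\tilde v^0_T|\le CLHf.
$$
Each summand of $I_2$ is now at most $CLH^{3/2}D$. By \eqref{eq:brace} and $wf\le CF$, each summand of $I_4$ is at most $CLD(h+H^{3/2}+H\sqrt T\,\I_{\{S<H^2\}})$. Both have second moment at most $CBL^2h^2|\mu|(F)^2$, and each is averaged over $N$ independent copies.

The term $I_3$ is deterministic. Finally, $|f-f^h|\le CLhwf\le CLhF$, so
$$
\mathrm{Var}[I_1(f)]\le CL^2h^2\sum_\cc\frac{r_\cc^2F(x_\cc)^2}{n_\cc}\le\frac{CL^2h^2}N\sum_\cc r_\cc\frac{F(x_\cc)^2}{\Gamma(x_\cc)}\le\frac{CBL^2h^2}N|\mu|(F)^2,
$$
by \eqref{eq:guide} and \eqref{eq:cells}.
\end{proof}

\subsection{Proofs of the Main Results}

\begin{proof}[Proof of Proposition \ref{prop:main}]
Periodization contributes an error of at most $CN^{-2}$, so we consider the periodic model. Separating the cases $\mu_n(1)\ge\gamma_n(1)/2$ and $\mu_n(1)<\gamma_n(1)/2$ gives
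$$
|\pi^N_t(\varphi)-\pi_t(\varphi)|\le4\big\{|\mu_n(\varphi)-\gamma_n(\varphi)|+|\mu_n(1)-\gamma_n(1)|\big\}/\gamma_n(1).
$$
By linearity it suffices to treat the functions $1$ and $\varphi+2$. We therefore assume $1\le\varphi\le3$ and $\|\varphi\|_{\Lip}\le1$. Put $f_k=G_k\beta_{t_k}$, so that $Q_{T_k}f_k=\beta_{t_{k-1}}$. By Lemma \ref{lem:grad}, $f_k\in\F_L$ once $C_L$ is large.

\emph{Envelopes.} Let $\chi$ be $|x|$ mollified at scale one on $\T$. Then $\A^\theta e^\chi\le C_5e^\chi$. Define
$$
F_k=f_k+\varepsilon_ke^\chi\in\F_L,\qquad\varepsilon_0=\gamma_n(1)e^{-\chi(0)},\qquad\varepsilon_k=\varepsilon_{k-1}e^{-C_5T_k}/\|G_{k-1}\|.
$$
Then $G_{k-1}Q_{T_k}F_k\le F_{k-1}$ and $F_0(0)\le4\gamma_n(1)$. Since $\varepsilon_k\ge e^{-CK}$ and $f_k\le e^{CK}$, we have $wf_k\le\varepsilon_ke^\chi$ on $\{|x|\ge C_6K\}$. Elsewhere $w\le C$. Hence $wf_k\le CF_k$ everywhere.

\emph{Guides.} We verify \eqref{eq:guide} for $\mu=\mu_{k-1}$ and $F=F_k$. The first term of $\Gamma$ gives $\varepsilon_ke^\chi\le C|\mu|(F_k)\Gamma$, so only $f_k$ remains to be dominated.

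In the batch case, let $f^1_k$ be the function $f_k$ for $\varphi=1$, so that $f_k^1\le f_k\le3f_k^1$. Let $\delta_k=\|\Gamma'_k/f^1_k-1\|$, so that $\delta_n=0$. If $\delta_k\le1$, then \eqref{eq:table}, \eqref{eq:stab} and the positivity of $Q_{T_k}$ give $\delta_{k-1}\le\delta_k+PH^{1/2}$. As $n\le P$, all $\delta_k$ are at most $1/2$. So $\Gamma_k'$ is comparable to $f_k$, and \eqref{eq:guide} holds with $B=C$.

In the recursive case, the first part of \eqref{eq:guide} is clear from the definition. We have $|\mu|(\Gamma'_k)\le C\sum_iw(z_i)^{-d}\le C(KL)^d$. Since $f_k\in\F_L$, we also have $f_k\le C|\mu|(f_k)w^d\Gamma'_k$. Use this on $\{|x|\le C_6K\}$, and $f_k\le\varepsilon_ke^\chi$ elsewhere. Then \eqref{eq:guide} holds with $B=C(KL)^d$.

In both cases $\Gamma$ is evaluated at cost $C$, after a preparation of cost $CN$ per step. Part 1 of Lemma \ref{lem:step} then bounds the total expected cost by $CnN\le CL^2tN$.

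\emph{Error.} Let $m_k=|\mu_{k-1}|(Q_{T_k}F_k)$. Then $m_1\le4\gamma_n(1)$ and $m_{k+1}\le|\hat\mu_{k-1}|(F_k)$. Apply Part 2 of Lemma \ref{lem:step} conditionally on the past, and use \eqref{eq:stab}:
$$
\big\||\mu_{k-1}|(F_k)\big\|_2\le C\|m_k\|_2\le C(1+PH^{1/2})^n\gamma_n(1)\le C\gamma_n(1).
$$
Since $\hat\mu_{k-1}(f_k)=\mu_k(\beta_{t_k})$, we have the telescoping sum
$$
\mu_n(\varphi)-\gamma_n(\varphi)=\sum_{k=1}^n\big\{\hat\mu_{k-1}(f_k)-\mu_{k-1}(Q_{T_k}f_k)\big\}.
$$
Split each term into its conditional mean and a martingale increment. By Part 3 of Lemma \ref{lem:step},
$$
\frac{\E[(\mu_n(\varphi)-\gamma_n(\varphi))^2]}{\gamma_n(1)^2}\le C\Big(\frac{nBL^2h^2}N+\frac{n^2}{N^4}\Big)\le\frac{CBL^4\nu^2t^3}{N^{1+2/d}}.
$$
Inserting the two values of $B$ concludes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ub}]
Write the MSE bound of Proposition \ref{prop:main} as $AN^{-1-2/d}$. The second term of \eqref{eq:ub} has second moment at most
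$$
\sum_{l\ge1}4A(2^{l-1}N)^{-1-2/d}/p_l\le CAN^{-1-2/d}.
$$
Its mean telescopes to $\pi_t(\varphi)-\E[\pi_t^N(\varphi)]$, because $\pi_t^{2^lN}(\varphi)\to\pi_t(\varphi)$ in $\mathbb{L}_2$. The bound on the expected cost is multiplied by at most $1+2\sum_lp_l2^l\le C$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
We first choose likelihoods under which the posterior is spread over a volume of order $t^d$ and does not forget. We then apply the method of \cite{bakh} at order $t$ observation times at once.

\emph{A reference model.} Let $m=\lceil4t/5\rceil$ and $u(x)=\sum_i\min\{|x^{(i)}|,m\}^2/(2m)$. For $m\le k\le t$ let $u_k=\frac{t-k}{t-m}u$. Set
$$
G_k=e^{u_k}/(\psi_1*e^{u_{k+1}})\quad(m\le k<t),\qquad G_k=1\quad\text{otherwise},
$$
where $*$ is now convolution on $\R^d$. The $u_k$ are $1$-Lipschitz in each coordinate and $\|u_k-u_{k+1}\|\le C$. Hence $\|\log G_k\|_{\BL}\le C$. Let $\mathbb{P}^0$ be Wiener measure reweighted by $\prod_kG_k(X_k)$. By symmetry, $\E^0[\varphi(X_t)]=0$.

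Under $\mathbb{P}^0$ the coordinates are independent, and the weights from time $m$ onwards integrate to $e^{u(X_m)}$. So each coordinate of $X_m$ has density proportional to $\rho(z)=\exp\{-(z^2-m^2)_+/(2m)\}$, and $\int\rho\le2m+2$. Before time $m$ the path is a Brownian bridge. For $k<m$, one coordinate of $(X_k,X_m)$ therefore has joint density
$$
(x,z)\mapsto\frac{\rho(z)}{\int\rho}\,\frac mk\times\big\{\text{the }\mathcal{N}(mx/k,\,m(m-k)/k)\text{ density at }z\big\}.
$$
Let $3m/4\le k<m$ and $\mathsf{D}=[m/2,5m/8]^d$. For $x\in[m/2,5m/8]$, this Gaussian has mean in $[m/2,5m/6]$ and variance at most $m/3$. As $t\to\infty$ it gives mass $1-o(1)$ to $[3m/8,m]$, where $\rho=1$.

After time $m$, each step has a Gaussian law tilted by $e^{u_{k+1}}$. Each of its coordinates has conditional mean in $[-1,1]$, by integration by parts, and a bounded conditional second moment. As $t-m\le m/4$, Chebyshev's inequality gives $X_t^{(1)}\ge X_m^{(1)}-5m/16$ with conditional probability $1-o(1)$. We conclude that, for large $t$, $3m/4\le k<m$ and $x\in\mathsf{D}$,
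\begin{equation}\label{eq:spread}
X_k\text{ has density at least }ct^{-d}\text{ at }x,\qquad\E^0[\varphi(X_t)\mid X_k=x]\ge1/4.
\end{equation}

\emph{Perturbations.} Cut $\mathsf{D}$ into $\lceil(20N)^{1/d}\rceil^d$ equal cubes $\cc$, whose side $r$ is of order $tN^{-1/d}$. Let $\varsigma_\cc$ be the distance to the complement of $\cc$. For $3m/4\le k<m$, replace $G_k$ by $\exp\{\sum_\cc\xi_{k,\cc}\varsigma_\cc\}$, with $\xi_{k,\cc}\in[-1,1]$. There are at least $2tN$ parameters.

These functions are realized as likelihoods on $\mathsf{Y}=(0,2]$. For $y\in((k-1)/t,k/t]$, set $g(x,y)=c_2G_k(x)$ and $g(x,y+1)=1-g(x,y)$, where $c_2$ is a constant with $c_2\|G_k\|\le1/2$ for all $k$. Then (D2-3) hold with $\nu\le C$, and each value of $g$ depends on at most one parameter.

Since $N\ge Ct^{2d}$, the product $tr$ is as small as we wish. So the posterior $\mathbb{P}^\xi$ has density in $[0.9,1.1]$ with respect to $\mathbb{P}^0$, and $|\pi_t(\varphi)|\le0.05$. By \eqref{eq:spread},
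$$
\frac{\partial\pi_t(\varphi)}{\partial\xi_{k,\cc}}=\E^\xi\big[\{\varphi(X_t)-\pi_t(\varphi)\}\varsigma_\cc(X_k)\big]\ge\tfrac18\E^0[\varsigma_\cc(X_k)]\ge cr^{d+1}t^{-d}=:\delta.
$$

Let the parameters be independent uniform signs, and reveal a sign to the algorithm whenever one of its queries depends on it. Given the revealed signs and the algorithm's own randomness, the other signs remain independent and uniform. On average there are at least $tN$ of them. Each has conditional covariance at least $\delta$ with $\pi_t(\varphi)$. By Bessel's inequality, the expected conditional variance of $\pi_t(\varphi)$ is at least $tN\delta^2\ge ct^3N^{-1-2/d}$. This is a lower bound for the average MSE over the family, and hence for the worst case.
\end{proof}

\end{document}
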